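# Randomized Strategy Proof Mechanisms for Facility Location at Limited Locations in Geodesic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When a facility on a line can be built only at certain locations, the best deterministic strategy proof mechanisms 3-approximate the total and the maximum distance that agents travel. We extend this result to randomized mechanisms that are strategy proof in expectation, and to every geodesic metric space. All ratios are for one facility and $n\ge2$ agents, in the worst case over compact feasible sets.

For the total distance, we determine the optimal ratio in every such space. On a tree it is $2$ for even $n$ and $2-\frac{2}{n^2+1}$ for odd $n$. In every other space it is $3-\frac2n$. For the maximum distance, the optimal ratio is exactly 3 in every space that is not a tree, even with two agents and three feasible locations. On trees, including the line, 3 is optimal among weakly Pareto optimal mechanisms. In each space, one mechanism attains both ratios. In particular, we close the gaps between 2 and 3 for both objectives in the Euclidean plane.

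## 1 Introduction

A planner who asks people where they live in order to site a facility faces two obstacles. People may lie, and the best site may be unavailable. Walsh [16] studied these obstacles together on the line. His Median\* mechanism builds at the feasible location nearest to the median agent. It is strategy proof and 3-approximates both the total and the maximum distance, and no deterministic strategy proof mechanism improves either ratio. The bounds for the total distance go back to Feldman, Fiat and Golomb [5].

This leaves two questions. Which of the two ratios survive if the planner may use a lottery? And what happens on a road network or in the plane? We study these questions in geodesic metric spaces, where any two points are joined by a shortest path. Examples include connected networks, normed spaces, convex regions and spheres. The results depend on whether the space is a tree.

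**Theorem 1.** *Let $X$ be a geodesic metric space with more than one point, and let $n\ge2$. Put*

$$
\tau=\begin{cases}2&\text{if $X$ is a tree and $n$ is even,}\\[2pt] 2-\frac{2}{n^2+1}&\text{if $X$ is a tree and $n$ is odd,}\\[2pt] 3-\frac2n&\text{if $X$ is not a tree.}\end{cases}
$$

*The following hold for randomized mechanisms that are strategy proof in expectation.*

1. *For every non-empty compact feasible set, some anonymous and weakly Pareto optimal mechanism both $\tau$-approximates the total distance and 3-approximates the maximum distance.*
2. *On some feasible set of at most three points, no mechanism has a ratio below $\tau$ for the total distance.*
3. *For every $\epsilon>0$, on some finite feasible set, no weakly Pareto optimal mechanism has a ratio below $3-\epsilon$ for the maximum distance. If $X$ is not a tree, this holds without Pareto optimality, and three feasible points suffice.*

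Table 1 compares these results with earlier ones. On trees, we also give two conditions that can replace Pareto optimality at a small loss in the bound. We do not determine the best ratio for the maximum distance on a fixed tree when none of these conditions holds.

| space | mechanism | total distance | maximum distance |
|---|---|---|---|
| any tree | lower bound | 2 | **3**† [2] |
| | Squares\* | **2** [$3-\frac2n$] | 3 |
| any other geodesic space | lower bound | $\mathbf{3-\frac2n}$ [2] | **3** [2] |
| | RandomDictator\* | $3-\frac2n$ | 3 |

*Table 1. Ratios of randomized strategy proof mechanisms for even $n$. New bounds are in bold. Brackets give the best earlier bound that we know to hold for every space in the class. The entry † assumes weak Pareto optimality.*

## 2 Related work

Approximate mechanism design for facility location began with Procaccia and Tennenholtz [13]. Besides [16], the closest work is that of Feldman, Fiat and Golomb [5] on the total distance. Their Spike mechanism has ratio 2 on the line, and they give a matching lower bound. In $\mathbb R^d$, they prove a lower bound of $3-\frac2{d+1}$ when agents report only a favourite location, and of $\frac73$ when $d\ge2$ and agents report a ranking. When agents report their positions, as they do here, their bounds are 2 and 3.

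Random dictatorship has ratio $3-\frac2n$ in any metric space [1, 12]. Meir et al. [11, 12] prove a matching lower bound on binary cubes, also by forcing a mechanism to act as a random dictatorship. That bound uses a specially chosen space. We show that it holds in each geodesic space that is not a tree, and that ratio 2 is achievable on each tree.

For the maximum distance, Tang, Wang, Zhang and Zhao [15] prove an upper bound of 3 in any metric space and a randomized lower bound of 2, and ask for the gap to be narrowed. Kanellopoulos and Voudouris [9] recently proved a lower bound of 3 on the line for *universally* strategy proof mechanisms, which are lotteries over deterministic strategy proof mechanisms. Our lower bounds concern the weaker requirement of strategy proofness in expectation.

We use several existing ideas. Choosing between two alternatives in proportion to the squares of their support is a known rule [1, 11]. Babaioff, Feldman and Tennenholtz [2] build a lottery on a tree from subtree weights for a different location problem. Lemma 6 below is essentially the case of two agents and three alternatives of Hylland's random dictatorship theorem [4, 7]. We prove it directly because our agents report locations rather than utilities. A division between trees and cycles was found by Schummer and Vohra [14] for deterministic mechanisms with no limits on the facility.

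The step that lets us treat all geodesic spaces is a characterization of trees (Lemma 4). Different characterizations of trees through their metric balls appear in [3, 17].

## 3 Formal background

Throughout, $(X,d)$ is a geodesic metric space with more than one point. It is a *tree* if geodesics are unique and any three points have a *median*, that is, a point on all three geodesics between them. These are the real trees, or equivalently the geodesic spaces with no simple closed curve (see [8]). Otherwise we say that $X$ *has a cycle*. In a tree, $[x,y]$ is the geodesic from $x$ to $y$, and the *branches* at $v$ are the components of $X\setminus\{v\}$.

There are $n\ge2$ agents at $x_1,\dots,x_n\in X$. The facility must lie in a known non-empty compact set $F\subseteq X$. We write $t(x)$ for the feasible location nearest to $x$, breaking ties by a fixed well-ordering of $F$. If there is no tie, we call $t(x)$ the *favourite* of $x$.

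A *mechanism* maps reported locations to a lottery over $F$. We consider four properties.

- It is *strategy proof* if no agent can reduce their expected distance to the facility by mis-reporting.
- It is *anonymous* if permuting the reports leaves the lottery unchanged.
- It is *weakly Pareto optimal* if it never selects a location when another feasible location is strictly closer to every agent.
- It is *unanimous* if it selects $a\in F$ whenever all agents report $a$.

The total and maximum distance of a location $y$ are $\sum_i d(x_i,y)$ and $\max_i d(x_i,y)$. A mechanism *$\rho$-approximates* an objective if its expected value is always at most $\rho$ times the minimum over $F$. A bounded ratio for either objective implies unanimity. Scaling the metric does not change ratios, so we may identify a geodesic with any convenient real interval.

The following facts are standard (see, for example, [10]).

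**Lemma 1.** *Under a strategy proof mechanism, agents who share a location cannot gain by jointly mis-reporting. If the mechanism is also unanimous and all agents have favourite $a$, it selects $a$.*

**Proof.** For the first claim, change the reports one at a time. No step reduces the expected distance from the shared location. For the second, start with all agents at $a$ and move them to their true locations one at a time. The agent who has just moved can obtain $a$ with certainty by reporting $a$, so the lottery cannot change. ⋄

We may therefore treat a group of agents at a common location as one agent. We often use a simple consequence. Suppose an agent's expected distance is a strictly decreasing function of the same single probability at two locations. Then this probability is the same for both reports, since otherwise the agent at one location would report the other.

## 4 Trees, distance approximations

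In this section $X$ is a tree. For $0\le k\le n$, let

$$\varphi(k)=\frac{k^2}{k^2+(n-k)^2}.$$

This function is increasing, $\varphi(0)=0$, and $\varphi(k)+\varphi(n-k)=1$. Give each point $v\in X$ the mass

$$\pi(v)=1-\sum_B\varphi(k_B),$$

where $B$ ranges over the branches at $v$ and $k_B$ is the number of reports in $B$. The **Squares\*** mechanism draws a point $Y$ according to $\pi$ and builds the facility at $t(Y)$.

To analyse it, take any finite subtree $H\subseteq X$ whose vertices include all the reports, and root it at any vertex. Let $k_v$ be the number of reports at the vertex $v$ or its descendants.

**Lemma 2.** *The masses $\pi$ form a probability distribution on the vertices of $H$. The probability that $Y$ is $v$ or a descendant of $v$ is $\varphi(k_v)$.*

**Proof.** Suppose the branches at a point that contain reports contain $k_1,\dots,k_m$ of them. Since $(n-k_j)^2\ge\sum_{i\ne j}k_i^2$, we have $\varphi(k_j)\le k_j^2/\sum_i k_i^2$. Hence $\pi\ge0$.

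At a point outside $H$, one branch contains every report. At a point inside an edge, two branches contain $k$ and $n-k$ reports for some $k$. In both cases the mass is zero.

At a vertex $v$, the branch towards the parent contains $n-k_v$ reports, where $n-k_v=0$ at the root. Therefore

$$\pi(v)=\varphi(k_v)-\sum_{u\text{ a child of }v}\varphi(k_u).$$

Summing over $v$ and its descendants gives $\varphi(k_v)$. At the root this is 1. ⋄

Next we show that moving to the nearest feasible location preserves an agent's preferences along a path.

**Lemma 3.** *If $u\in[x,v]$ then $d(x,t(u))\le d(x,t(v))$.*

**Proof.** The point $u$ lies on $[x,t(v)]$ or on $[v,t(v)]$. In the first case,

$$d(x,t(u))\le d(x,u)+d(u,t(v))=d(x,t(v)).$$

In the second case, every $y\in F$ satisfies

$$d(u,y)\ge d(v,y)-d(v,u)\ge d(v,t(v))-d(v,u)=d(u,t(v)).$$

So $t(v)$ is nearest to $u$, and every feasible location nearest to $u$ is also nearest to $v$. The tie-breaking rule then gives $t(u)=t(v)$. ⋄

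**Theorem 2.** *On any tree, Squares\* is anonymous, strategy proof and weakly Pareto optimal.*

**Proof.** Anonymity is immediate. Consider an agent at $x$ who may report $x'$. Choose $H$ with both points as vertices, and root it at $x$. Put $h(v)=d(x,t(v))$, and write $v^-$ for the parent of $v$. By Lemma 2, the agent's expected distance is

$$h(x)+\sum_{v\ne x}\bigl(h(v)-h(v^-)\bigr)\varphi(k_v).$$

Each coefficient $h(v)-h(v^-)$ is non-negative by Lemma 3. A truthful report is counted in none of these $k_v$, so a false report can only increase them. Hence the mechanism is strategy proof.

Now root $H$ at any $o\in F$. If $\pi(Y)>0$ then $k_Y\ge1$ by Lemma 2, so

$$Y\in[o,x_j]\quad\text{for some agent }j.\tag{1}$$

For this agent, $d(x_j,t(Y))\le d(x_j,Y)+d(Y,o)=d(x_j,o)$. Thus $o$ is not strictly closer to every agent. ⋄

### 4.1 Total distance

Let

$$\kappa_n=\max_{0\le k\le n}\frac{k(n-k)}{k^2+(n-k)^2}.$$

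The maximum is attained at $k=\lfloor n/2\rfloor$. Hence $1+2\kappa_n$ equals 2 for even $n$ and $2-\frac2{n^2+1}$ for odd $n$.

**Theorem 3.** *On any tree, Squares\* $(1+2\kappa_n)$-approximates the total distance.*

**Proof.** We account for the distance edge by edge, as is done on the line in [9]. Root $H$ at an optimal feasible location $o$. For $v\ne o$, let $\ell_v$ be the length of the edge from $v$ to its parent. The optimal total distance is $\mathrm{OPT}=\sum_v\ell_vk_v$. Since $d(Y,t(Y))\le d(Y,o)$,

$$d(x_i,t(Y))\le d(x_i,Y)+d(Y,o)=d(x_i,o)+2\,\mathrm{length}\bigl([o,Y]\setminus[o,x_i]\bigr).\tag{2}$$

The edge above $v$ lies in $[o,Y]$ with probability $\varphi(k_v)$. It lies outside $[o,x_i]$ for exactly $n-k_v$ agents. The expected total distance is therefore at most

$$\mathrm{OPT}+2\sum_v\ell_v(n-k_v)\varphi(k_v)\le\mathrm{OPT}+2\kappa_n\sum_v\ell_vk_v=(1+2\kappa_n)\,\mathrm{OPT}.\qquad\diamond$$

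This ratio is optimal for each $n$. The argument is the two-location one of [5], with groups that may have unequal sizes.

**Theorem 4.** *Every tree has a feasible set of two points on which no strategy proof mechanism has a ratio below $1+2\kappa_n$ for the total distance.*

**Proof.** Identify a geodesic with $[-1,1]$ and let $F=\{-1,1\}$. Put $k=\lfloor n/2\rfloor$ agents at a common negative point and the others at a common positive point. By strategy proofness, the probability $p$ of selecting $-1$ does not depend on these two points.

Let $\rho$ be the ratio. Put the groups at $-\epsilon$ and $1$. As $\epsilon\to0$, the total distances of $1$ and $-1$ tend to $k$ and $k+2(n-k)$. So $\rho\ge1+2p\frac{n-k}k$. Putting the groups at $-1$ and $\epsilon$ similarly gives $\rho\ge1+2(1-p)\frac k{n-k}$. Together these imply

$$\frac{\rho-1}2\left(\frac k{n-k}+\frac{n-k}k\right)\ge1,$$

which says that $\rho\ge1+2\kappa_n$. ⋄

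Branching therefore makes the total distance no harder to approximate than it is on the line.

### 4.2 Maximum distance

Squares\* retains the guarantee of Median\* for the maximum distance.

**Theorem 5.** *On any tree, every location that Squares\* selects with positive probability 3-approximates the maximum distance.*

**Proof.** Let $o\in F$ be optimal for the maximum distance. Both (1) and (2) hold for any feasible $o$. They give $d(x_i,t(Y))\le d(x_i,o)+2d(o,Y)\le d(x_i,o)+2d(x_j,o)$. ⋄

We now extend the deterministic lower bound of [16] to randomized mechanisms that are weakly Pareto optimal. The profile we use appears in [15, Remark 3.4], and a similar averaging over profiles appears in [9].

**Theorem 6.** *For each $m\ge2$, every tree has a feasible set of $m+1$ points on which no strategy proof and weakly Pareto optimal mechanism has a ratio below $3-\frac2{m-1}$ for the maximum distance.*

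**Proof.** Identify a geodesic with $[0,2m]$. Let the feasible locations be $c_j=2j$ for $0\le j\le m$. Divide the agents into a left and a right group, both on this geodesic.

Suppose the groups have favourites $c_j$ and $c_{j+1}$. Weak Pareto optimality confines the lottery to these two locations. By strategy proofness, the probability $p_j$ of $c_j$ is the same for all such profiles.

For $1\le j<m$ and $0<\epsilon<1$, put the groups at $c_j-1-\epsilon$ and $c_j+1+\epsilon$. The lottery is now confined to $c_{j-1},c_j,c_{j+1}$. Call their probabilities $q_-,q_0,q_+$.

Suppose the right group were really at $c_j+1-\epsilon$. Its expected distance would be $1-\epsilon+2p_{j-1}$ if it told the truth, and $1-\epsilon+2q_-+2\epsilon q_+$ if it reported $c_j+1+\epsilon$. Hence $q_-\ge p_{j-1}-\epsilon$. The same argument for the left group gives $q_+\ge1-p_j-\epsilon$. Thus

$$q_0\le p_j-p_{j-1}+2\epsilon.$$

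The $m-1$ differences $p_j-p_{j-1}$ sum to at most 1. So $q_0\le\frac1{m-1}+2\epsilon$ for some $j$. In that profile the optimum is $1+\epsilon$, and the expected maximum distance is $3+\epsilon-2q_0$. Let $\epsilon\to0$. ⋄

Two other conditions have nearly the same effect as Pareto optimality.

**Theorem 7.**

*(a) Every tree has a feasible set of two points on which any strategy proof mechanism with ratio $\rho$ for the total distance has ratio at least $3-\frac{\rho-1}{n-1}$ for the maximum distance.*

*(b) If a point of the tree has at least $m$ branches, where $2\le m\le n$, then on some feasible set of $m$ points every strategy proof mechanism has ratio at least $3-\frac2m$ for the maximum distance.*

**Proof.** (a) Identify a geodesic with $[-2,2]$ and let $F=\{-1,1\}$. Let $p$ be the probability of $-1$ when agent 1 is at a negative point and the others share a positive point. As in Theorem 4, $p$ is constant and $\rho\ge1+2p(n-1)$. Put agent 1 at $-2$ and the others at $\epsilon$. As $\epsilon\to0$, the ratio for the maximum distance tends to $3-2p\ge3-\frac{\rho-1}{n-1}$.

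(b) After scaling, there are $m$ segments of length 2 leaving the point in different branches. Let $F$ consist of their midpoints. Put a non-empty group on each segment, at distance $\epsilon$ from the centre. Some midpoint has probability $p\le\frac1m$.

Everywhere on that segment except the centre, the expected distance is a strictly decreasing function of $p$ alone. So $p$ is unchanged when its group moves to the far end. That midpoint now has maximum distance $1+\epsilon$, and every other midpoint has maximum distance 3. Let $\epsilon\to0$. ⋄

By (a), even on the line, beating 3 by a constant for the maximum distance forces a ratio linear in $n$ for the total distance.

## 5 Spaces with cycles, strategy proof mechanisms

Call three points a *cyclic triple* if each of them is strictly the farthest of the three from some point of $X$. For instance, any three non-collinear points in the Euclidean plane form a cyclic triple.

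We show that every space with a cycle contains cyclic triples that are almost equally spaced along a line. We then show that a cyclic triple leaves a strategy proof mechanism very little freedom.

### 5.1 Finding cyclic triples

**Lemma 4.** *Suppose $X$ has a cycle and $0<\eta\le\frac14$. Then there are points $a,b,c,u$ with $a\ne c$ such that*

$$d(a,b),\,d(b,c)\le\left(\tfrac12+\eta\right)d(a,c)\qquad\text{and}\qquad d(u,b)>\max\{d(u,a),d(u,c)\}.$$

*In particular, $\{a,b,c\}$ is a cyclic triple.*

**Proof.** The last claim holds because $a$, $b$ and $c$ are strictly farthest from $c$, $u$ and $a$ respectively. For the main claim, we suppose that no such points exist and prove that $X$ is a tree. Put $\delta=\eta/4$.

*Step 1: approximate midpoints lie deep inside balls.* Suppose $D=d(a,c)>0$ and $d(a,b),d(b,c)\le(\frac12+\delta)D$. We claim that, for every $u$,

$$d(u,b)\le\max\{d(u,a),d(u,c)\}-\delta D.\tag{3}$$

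Let $M$ be this maximum, so that $M\ge D/2\ge\delta D$. Move $a$ and $c$ a distance $\delta D$ along geodesics towards $u$, stopping at $u$ if it is reached. The resulting points $a',c'$ are within $M-\delta D$ of $u$. Also $d(a',c')\ge(1-2\delta)D>0$, and

$$d(a',b),\,d(b,c')\le\left(\tfrac12+2\delta\right)D\le\left(\tfrac12+4\delta\right)(1-2\delta)D\le\left(\tfrac12+\eta\right)d(a',c').$$

Our supposition, applied to $a',b,c',u$, gives (3).

*Step 2: projection onto a sphere is Lipschitz.* Fix a point $u$ and a radius $R\ge0$. If $d(u,x)\ge R$, call $p$ a *foot* of $x$ when $d(u,p)=R$ and $d(p,x)=d(u,x)-R$. Every geodesic from $u$ to $x$ contains a foot.

Let $p\ne p'$ be feet of $x$ and $x'$, and let $m$ be a midpoint of $p$ and $p'$. By (3), $d(u,m)\le R$, and so $d(x,m)\ge d(x,p)$. Moreover,

$$d(x,p')\le d(x,x')+d(u,x')-R\le d(x,p)+2d(x,x').$$

Applying (3) with $x$ in place of $u$ now gives

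$$d(x,p)\le d(x,m)\le d(x,p)+2d(x,x')-\delta\,d(p,p').$$

Hence $d(p,p')\le\frac2\delta d(x,x')$. Taking $x=x'$ shows that feet are unique. As $u$ and $R$ were arbitrary, geodesics are unique.

*Step 3: medians exist.* Take any points $u,x,y$, and let $\gamma$ be the geodesic from $x$ to $y$. Let $m$ be a point of $\gamma$ nearest to $u$, and put $R=d(u,m)$. Let $\sigma(s)$ be the foot of $\gamma(s)$. By Step 2, $\sigma$ is Lipschitz. Let $K$ be its least Lipschitz constant.

Suppose $K>0$. Choose $s<s'$ such that

$$D=d(\sigma(s),\sigma(s'))\ge\frac{K(s'-s)}{1+2\delta}.$$

The point $\sigma(\frac{s+s'}2)$ is within $K(s'-s)/2\le(\frac12+\delta)D$ of both $\sigma(s)$ and $\sigma(s')$. All three points are at distance $R$ from $u$. Then (3) gives $R\le R-\delta D$, a contradiction.

So $\sigma$ is constant. Since $m$ is its own foot, it is also the foot of $x$ and of $y$. It therefore lies on all three geodesics between $u$, $x$ and $y$. Hence $X$ is a tree. ⋄

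For the rest of this section, $F$ is a cyclic triple. Given a labelling $a,b,c$ of $F$, we write lotteries as $p=(p_a,p_b,p_c)$. A point $x$ has *type* $(r_a,r_b,r_c)$ if its distances to $a,b,c$ are obtained from this vector by multiplying by a positive number and adding a constant. An agent at $x$ then seeks to minimize $r_ap_a+r_bp_b+r_cp_c$.

**Lemma 5.** *For every labelling of a cyclic triple and every $\lambda>0$, some point has type $(0,1,\lambda)$.*

**Proof.** Moving along a geodesic towards a point $y$ never decreases $d(\cdot,y')-d(\cdot,y)$, for any $y'$. Start at a point from which $c$ is strictly farthest. Move towards the farther of $a$ and $b$ until the two are equally distant. This gives a point $v$ with $d(v,a)=d(v,b)<d(v,c)$.

Now move from $v$ to $a$. The difference $f=d(\cdot,b)-d(\cdot,a)$ is non-decreasing and goes from 0 to $d(a,b)$. The difference $h=d(\cdot,c)-d(\cdot,a)$ is positive and non-decreasing. After the last zero of $f$, the type is $(0,1,h/f)$. By continuity, $h/f$ takes every value $\lambda\ge d(a,c)/d(a,b)$. Exchanging $b$ and $c$ gives every smaller positive value. ⋄

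### 5.2 Random dictatorship

**Lemma 6.** *Let $g$ be a unanimous and strategy proof mechanism for two agents on a cyclic triple. There is $w\in[0,1]$ such that, whenever both agents have favourites, $g$ selects the favourite of agent 1 with probability $w$ and otherwise selects the favourite of agent 2.*

**Proof.** In Steps 1–3 we fix a labelling. For $\lambda,\mu\ge1$, use Lemma 5 to choose points $x_\lambda$ of type $(0,1,\lambda)$ and $z_\mu$ of type $(1,0,\mu)$.

*Step 1: what each agent can secure.* Let $z$ have favourite $b$. Let $M(z)$ be the closure of $\{g(x,z):x\in X\}$. It contains $(0,1,0)$ by Lemma 1. Let $\alpha(z)$ be the largest number with $(\alpha(z),1-\alpha(z),0)\in M(z)$.

If $x$ is any point of type $(0,1,\lambda)$ with $\lambda\ge1$, strategy proofness implies that $p=g(x,z)$ satisfies

$$p_b+\lambda p_c\le1-\alpha(z).\tag{4}$$

In particular, $p_a\ge\alpha(z)$ and $p_c\le1/\lambda$. Every limit point of $g(x_\lambda,z)$ as $\lambda\to\infty$ lies in $M(z)$. By the maximality of $\alpha(z)$, it follows that $g(x_\lambda,z)\to(\alpha(z),1-\alpha(z),0)$.

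Suppose $z'$ also has favourite $b$. Agent 2 at $z$ cannot gain by reporting $z'$ against $x_\lambda$. In the limit this gives $\alpha(z)\le\alpha(z')$. So $\alpha(z)$ is a constant $\alpha$.

Exchanging the agents gives a constant $\beta$ with the following properties, for every $x$ with favourite $a$. First, $g(x,z_\mu)\to(1-\beta,\beta,0)$ as $\mu\to\infty$. Second, $g(x,z)$ gives $b$ probability at least $\beta$ whenever $z$ has type $(1,0,\mu)$ with $\mu\ge1$.

*Step 2: $\alpha+\beta=1$.* Write $p(\lambda,\mu)=g(x_\lambda,z_\mu)$. Since $p_a\ge\alpha$ and $p_b\ge\beta$, we have $\alpha+\beta\le1$. For the reverse inequality, consider

$$L(\lambda,\mu)=p_b(\lambda,\mu)+\lambda p_c(\lambda,\mu)=\min_{s\ge1}\bigl(p_b(s,\mu)+\lambda p_c(s,\mu)\bigr),$$

where the second equality is strategy proofness. As a function of $\lambda$, this is concave and Lipschitz, with derivative $p_c(\lambda,\mu)$ almost everywhere. By (4), $p_b\le L\le1-\alpha$, so $L\to1-\alpha$ as $\lambda\to\infty$. Thus

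$$L(\lambda,\mu)=1-\alpha-\int_\lambda^\infty p_c(s,\mu)\,ds.$$

Adding the incentive constraints of agent 2 at $z_\mu$ and at $z_{\mu'}$ gives

$$(\mu'-\mu)\bigl(p_c(s,\mu')-p_c(s,\mu)\bigr)\le0.$$

So $p_c$ is non-increasing in $\mu$, and $L$ is non-decreasing in $\mu$. For fixed $\lambda$, Step 1 shows that $L\to\beta$ as $\mu\to\infty$. Hence $L(\lambda,\mu)\le\beta$ for all $\lambda$ and $\mu$. Letting $\lambda\to\infty$ gives $1-\alpha\le\beta$.

*Step 3: if $x$ has favourite $a$, $z$ has favourite $b$, and $c$ is a farthest feasible location from at least one of them, then $g(x,z)=(\alpha,1-\alpha,0)$.* By symmetry, suppose $c$ is a farthest location from $x$. Then $p=g(x,z)$ has $p_a\ge\alpha$ by (4).

Let $z$ have type $(1,0,\nu)$, where $\nu>0$. By reporting $z_\mu$, agent 2 can approach the lottery $(1-\beta,\beta,0)=(\alpha,1-\alpha,0)$. So $p_a+\nu p_c\le\alpha$. This forces $p_a=\alpha$ and $p_c=0$.

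*Step 4: $\alpha$ does not depend on the labelling.* Write $\alpha_{ab}$ for the constant above. Let $x$ have type $(0,1,1)$ and let $z$ have type $(\mu,0,1)$. By Step 3,

$$g(x,z)=(\alpha_{ab},1-\alpha_{ab},0)\qquad\text{and}\qquad g(x,c)=(\alpha_{ac},0,1-\alpha_{ac}).$$

Agent 2 at $z$ cannot gain by reporting $c$, so $\mu\alpha_{ab}\le\mu\alpha_{ac}+1$. Letting $\mu\to\infty$ gives $\alpha_{ab}\le\alpha_{ac}$, and equality follows by symmetry. Exchanging the agents gives $\alpha_{ab}=\alpha_{cb}$. These identities hold for every labelling, so all six constants have a common value $w$.

*Step 5: all remaining profiles.* Let $z$ have a favourite. Label $F$ so that this favourite is $b$ and $a$ is a farthest location from $z$. If $x'$ has type $(1,\lambda,0)$, Steps 3 and 4 give $g(x',z)=(0,1-w,w)$.

Agent 1 at $x'$ cannot gain by reporting any $x$. So $p=g(x,z)$ satisfies $\lambda(1-w)\le p_a+\lambda p_b$. Letting $\lambda\to\infty$ gives $p_b\ge1-w$.

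Thus the favourite of agent 2 always has probability at least $1-w$. Symmetrically, the favourite of agent 1 always has probability at least $w$. This determines the lottery when the favourites differ, and Lemma 1 determines it when they agree. ⋄

Now take a unanimous and strategy proof mechanism for $n$ agents. For a non-empty proper subset $S$ of the agents, treat $S$ and its complement as two agents. Lemma 6 gives $S$ a weight $w(S)$ and gives its complement the weight $1-w(S)$.

**Lemma 7.** *Some agent $i$ has $w(\{i\})\ge\frac1n$.*

**Proof.** This is immediate for $n=2$. Otherwise, partition the agents into non-empty groups $S,T,U$. Put them at points of types $(0,1,\lambda)$, $(\lambda,0,1)$ and $(1,\lambda,0)$ respectively, and let $p$ be the resulting lottery.

If $S$ reports the location of $T$, the lottery becomes $(0,1-w(U),w(U))$. As $S$ cannot gain, $p_c\le w(U)+1/\lambda$. Rotating the roles gives $p_a\le w(S)+1/\lambda$ and $p_b\le w(T)+1/\lambda$. Adding these and letting $\lambda\to\infty$, we obtain

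$$w(S\cup T)=1-w(U)\le w(S)+w(T).$$

Repeated use of this inequality gives $1-w(\{1\})=w(\{2,\dots,n\})\le\sum_{i\ge2}w(\{i\})$. So the $n$ individual weights sum to at least 1. ⋄

## 6 Spaces with cycles, distance approximations

The **RandomDictator\*** mechanism picks an agent $j$ uniformly at random and builds at $t(x_j)$. It is anonymous, strategy proof and weakly Pareto optimal.

Its guarantees are known [1, 12, 15], and we recall the short argument. For any $o\in F$, we have $d(x_j,t(x_j))\le d(x_j,o)$. For $i\ne j$, it follows that $d(x_i,t(x_j))\le d(x_i,o)+2d(x_j,o)$. This gives ratio 3 for the maximum distance. Summing over $i$ and averaging over $j$ gives ratio $3-\frac2n$ for the total distance. A fixed dictator has ratio $2n-1$ for the total distance.

We now show that a single cycle in the space makes all of these ratios optimal.

### 6.1 Total distance

**Theorem 8.** *If $F$ is a cyclic triple, no strategy proof mechanism has a ratio below $3-\frac2n$ for the total distance, and no deterministic one has a ratio below $2n-1$. Every geodesic space with a cycle contains such a triple.*

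**Proof.** The triple exists by Lemma 4. We may assume that the ratio is bounded, so the mechanism is unanimous. By Lemma 7, some agent $i$ has weight $w\ge\frac1n$. If the mechanism is deterministic, then $w=1$.

Let $a,b$ be a closest pair in $F$, scaled so that $d(a,b)=2$. Put agent $i$ on a geodesic from $a$ to $b$, at distance $1-\epsilon$ from $a$. The other two feasible locations are at distance at least $1+\epsilon$, so this agent's favourite is $a$. Put every other agent at $b$.

The mechanism selects $a$ with probability $w$ and $b$ otherwise. As $\epsilon\to0$, their total distances tend to $2n-1$ and 1. The ratio is therefore at least $1+2(n-1)w$, which gives both bounds. ⋄

In particular, the constant deterministic guarantee of Median\* for the total distance cannot be extended to any space with a cycle.

### 6.2 Maximum distance

**Theorem 9.** *Let $X$ be a geodesic space with a cycle, and let $\epsilon>0$. There is a feasible set of three points on which, for every $n\ge2$, no strategy proof mechanism has a ratio below $3-\epsilon$ for the maximum distance.*

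**Proof.** Take $F=\{a,b,c\}$ from Lemma 4, scaled so that $d(a,c)=4$. Then $d(a,b)$ and $d(b,c)$ lie in $[2-4\eta,2+4\eta]$. Let $x$ be the point at distance $1-3\eta$ from $a$ on a geodesic from $a$ to $b$. We have

$$1-\eta\le d(x,b)\le1+7\eta\qquad\text{and}\qquad d(x,c)\ge3.$$

So $x$ has favourite $a$. In the same way, choose $z$ on a geodesic from $c$ to $b$ with favourite $c$, $d(z,b)\le1+7\eta$ and $d(z,a)\ge3$.

Put one agent at $x$ and the others at $z$. A mechanism with a bounded ratio is unanimous, so by Lemma 6 it selects only $a$ or $c$. Either choice has maximum distance at least 3, while $b$ has maximum distance at most $1+7\eta$. The ratio is at least $3/(1+7\eta)$, which exceeds $3-\epsilon$ for small $\eta$. ⋄

Theorem 1 now follows from Theorems 2–6 for trees, and from Theorems 8 and 9 together with the guarantees of RandomDictator\* for all other spaces.

## 7 Conclusions

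For the total distance at limited locations, the best randomized strategy proof ratio depends only on the number of agents and on whether the geodesic space has a cycle. Squares\* achieves the optimal ratio, at most 2, on every tree. Random dictatorship achieves the optimal ratio of $3-\frac2n$ everywhere else.

Both mechanisms also 3-approximate the maximum distance. This cannot be improved in any space with a cycle. On a tree, an improvement by a constant requires a mechanism that violates weak Pareto optimality and has a ratio linear in $n$ for the total distance. How much such mechanisms can gain on a given tree is not determined here. It would also be interesting to study objectives between the total and the maximum, such as the sum of squared distances [6], at limited locations.

## References

1. E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research* 58:797–827, 2017.
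2. M. Babaioff, M. Feldman and M. Tennenholtz. Mechanism design with strategic mediators. arXiv:1501.04457, 2015.
3. I. Chatterji and G. A. Niblo. A characterization of hyperbolic spaces. arXiv:math/0410035, 2004.
4. B. Dutta, H. Peters and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare* 28:163–179, 2007.
5. M. Feldman, A. Fiat and I. Golomb. On voting and facility location. *Proc. EC*, 269–286, 2016.
6. M. Feldman and Y. Wilf. Randomized strategyproof mechanisms for facility location and the mini-sum-of-squares objective. arXiv:1108.1762, 2011.
7. A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.
8. S. Janson. Real trees. arXiv:2303.07920, 2023.
9. P. Kanellopoulos and A. A. Voudouris. Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006, 2026.
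10. P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *Proc. EC*, 315–324, 2010.
11. R. Meir, S. Almagor, A. Michaely and J. S. Rosenschein. Tight bounds for strategyproof classification. *Proc. AAMAS*, 2011.
12. R. Meir, A. D. Procaccia and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence* 186:123–156, 2012.
13. A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1(4), 2013.
14. J. Schummer and R. V. Vohra. Strategy-proof location on a network. *Journal of Economic Theory* 104(2):405–428, 2002.
15. Z. Tang, C. Wang, M. Zhang and Y. Zhao. Mechanism design for facility location games with candidate locations. arXiv:2010.09640, 2020.
16. T. Walsh. Strategy proof mechanisms for facility location at limited locations. arXiv:2009.07982, 2020.
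17. S. Wenger. Characterizations of metric trees and Gromov hyperbolic spaces. arXiv:math/0603539, 2006.
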